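# Entanglement Can Activate Nearly log k Bits of Zero-Error Capacity on k-Input Channels with Causal CSIT, If and Only If k ≥ 3

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao and Jafar showed that entanglement can raise the zero-error capacity of a classical channel with causal CSIT (channel state information at the transmitter) from 0 to 1 bit. We determine how much can be activated on channels with $k\ge2$ inputs, allowing arbitrary finite state and output alphabets and finite-dimensional entanglement. For $k=2$ nothing can be activated, which answers their question about graph channels. For every $k\ge3$, the supremum of the activated capacity is $\log_2k$, and it is not attained. It is approached on deterministic channels by codes that consume **one entangled pair of qutrits in total**, whatever the blocklength. In a single channel use, the largest number of messages that can be activated is exactly $k-1$.

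## 1 Introduction

Entanglement *activates* a channel if it makes zero-error communication possible where no classical code, of any length, can convey one bit without error. A classical channel without state cannot be activated [2]. Yao and Jafar [1] discovered that a channel whose state is revealed causally to the transmitter can be.

#### How Much Can Be Activated?

The activated channels of [1] are noisy, and each has entanglement-assisted zero-error capacity exactly 1 bit. The example built from the magic square has eight admissible inputs per state and spends two Bell pairs per bit.

In the other direction, [1] proves that *graph channels*, which are deterministic and have binary inputs, cannot be activated in one use. It leaves open whether longer codes can activate them.

The only evident ceiling for a channel with $k$ inputs is $\log_2k$. We ask how close activation can come to this ceiling, and how much entanglement it needs to get there.

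#### Connection to Prior Work

Related papers of Yao and Jafar treat Shannon capacity with non-signaling assistance [3] and with several transmitters [4]. To our knowledge, the one-bit activation of [1] has not been improved. For *quantum* channels, Duan [5] showed that one ebit can activate a large zero-error capacity.

Our converses are related to three known impossibility results. Pseudo-telepathy cannot occur with binary answers [6] or with a pair of qubits [7], and entanglement-assisted zero-error capacity without state cannot be superactivated [8]. The additional difficulty here is that the encoder measures its system repeatedly and adaptively.

Our asymptotic construction uses Shannon's list-reduction scheme for channels with feedback [9]; see [10] for channels with state.

Our one-shot construction uses methods from hardness of approximation: 2-to-2 games [11–14] and the influence analysis of long codes [15, 16]. The classical hardness of the underlying rainbow coloring problem is studied in [17, 18]. The idea of applying the machinery of $d$-to-1 games to quantum colorings is due to Ciardo [19]. Ciardo and Mottet [20] proved his pseudo-telepathy conjecture for $d\ge4$. Our construction uses a 2-to-2 statement, which we prove directly for Pauli measurements.

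#### Overview of Results

Consider channels with $k$ inputs, causal CSIT, and classical zero-error capacity 0.

1. For $k\ge3$, one entangled qutrit pair per block gives zero-error rates arbitrarily close to $\log_2k$ on suitable deterministic channels. No channel in the class reaches $\log_2k$, however much entanglement is used.
2. For $k\ge3$, a suitable deterministic channel carries $k-1$ messages in one entanglement-assisted use. No channel in the class carries $k$.
3. A channel that can be activated at some blocklength can be activated in one use. For $k=2$, activation is impossible at every blocklength.

The state and output alphabets in our constructions are finite but very large.

## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $x^n=(x_1,\dots,x_n)$. Logarithms have base 2. All alphabets are finite and all Hilbert spaces are finite-dimensional.

### 2.2 Coding schemes with causal CSIT

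We use the model of [1]. A memoryless channel $\mathsf N(y\mid x,s)$ has input alphabet $[k]$, with $k\ge2$, and output alphabet $\mathcal Y$. Its states are i.i.d. with a distribution $\mathsf P_S$ of full support on $\mathcal S$. Pairs $(s,x)$ and $(s',x')$ are *confusable* if $\mathsf N(y\mid x,s)\mathsf N(y\mid x',s')>0$ for some $y$.

An $(M,n)$ scheme sends a uniform message $W\in[M]$ in $n$ uses. In a classical scheme, $X_i$ is a function of $(W,S^i)$, and the decoder sees $Y^n$.

In an entanglement-assisted scheme, the parties also share a state $\rho_{AB}$. The transmitter obtains $X_i$ from an instrument on $A$ chosen according to $(W,S^i,X^{i-1})$. The receiver decodes by measuring $B$ with a POVM chosen according to $Y^n$.

Let $\sigma_{x^i|w,s^i}$ be the unnormalized state of $B$ when the first $i$ instruments return $x^i$. Since each instrument sums to a trace-preserving map,

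$$\sum_{x_i}\sigma_{x^i|w,s^i}=\sigma_{x^{i-1}|w,s^{i-1}},\qquad \sigma_{\emptyset|w}=\rho_B. \tag{1}$$

### 2.3 Capacities

Let $M_n^{\rm C}$ and $M_n^{\rm EA}$ be the largest values of $M$ for which a classical, respectively entanglement-assisted, $(M,n)$ scheme has zero error. For either superscript, put

$$c_0=\log M_1,\qquad C_0=\sup_n\tfrac1n\log M_n.$$

We write $C^{\rm EA}$ for the entanglement-assisted capacity with vanishing error, so $C_0^{\rm EA}\le C^{\rm EA}$. By [1, Lemma 1], $c_0^{\rm C}=0$ if and only if $C_0^{\rm C}=0$.

### 2.4 Deterministic channels

We specify a deterministic channel by a set of states $\mathcal S\subseteq\mathcal Y^k$. In state $s=(s(1),\dots,s(k))$, input $x$ produces output $s(x)$. Any full-support $\mathsf P_S$ may be used. The graph channels of [1] are the case in which the states are the edges of a graph.

A *transversal* is a subset of $\mathcal Y$ that contains an entry of every state. A coloring of $\mathcal Y$ is *proper* if no state is monochromatic.

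**Definition 1.** A *quantum rainbow $M$-coloring* in dimension $d$ assigns to each $y\in\mathcal Y$ an $M$-outcome projective measurement $\{P_{y,w}\}_w$ on $\mathbb C^d$. For every state $s$, the measurements of $s(1),\dots,s(k)$ must commute and satisfy

$$\prod_{x\in[k]}(I-P_{s(x),w})=0\qquad\text{for every }w.$$

**Lemma 1.** *A deterministic channel has $C_0^{\rm C}>0$ if and only if it has a proper 2-coloring. A quantum rainbow $M$-coloring in dimension $d$ gives a zero-error $(M,1)$ scheme that uses a maximally entangled state of local dimension $d$.*

*Proof.* A classical zero-error $(2,1)$ scheme exists exactly when there are two disjoint transversals, that is, when there is a proper 2-coloring.

For the second claim, the transmitter, given $w$ and $s$, jointly measures the commuting projectors $P_{s(x),w}^{\top}$, $x\in[k]$. At least one returns 1, and the transmitter sends such an $x$. The receiver's state is then supported in the range of $P_{s(x),w}$, so the measurement assigned to $y=s(x)$ returns $w$. ∎

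## 3 Results

Table 1 summarizes the results.

**Table 1.** Extremal values over all $k$-input channels with $C_0^{\rm C}=0$.

| Inputs | Maximum of $c_0^{\rm EA}$ | Supremum of $C_0^{\rm EA}$ |
|---|---|---|
| $k=2$ | $0$ | $0$ |
| $k\ge3$ | $\log(k-1)$ | $\log k$, not attained |

### 3.1 With three or more inputs, nearly the full rate can be activated

**Theorem 1 (One qutrit pair).** *For every $k\ge3$ and $0<\epsilon<1$, there are a deterministic $k$-input channel with $C_0^{\rm C}=0$ and a constant $n_0$ with the following property. For every $n$, there is a zero-error*

$$\big(\lfloor(k-\epsilon)^n\rfloor,\ n+n_0\big)$$

*scheme whose only shared resource is one maximally entangled pair of qutrits. In particular, $C_0^{\rm EA}\ge\log(k-\epsilon)$.*

The proof is in Section 4. Classical coding narrows the message down to two candidates at nearly full rate, but cannot always remove the last ambiguity. The qutrit pair removes it. Thus, on a fixed channel, a fixed amount of entanglement yields an unbounded number of error-free bits.

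This scheme relies on a long block. The next theorem uses the channel only once.

**Theorem 2 (One use).** *For every $k\ge3$, there is a deterministic $k$-input channel with $C_0^{\rm C}=0$ and $M_1^{\rm EA}=k-1$.*

The proof is in Section 5. Its channel outputs are descriptions of Pauli measurements.

### 3.2 These amounts cannot be exceeded

**Theorem 3 (Converse).** *If a $k$-input channel has $C_0^{\rm C}=0$, then*

$$C_0^{\rm EA}\le C^{\rm EA}<\log k.$$

*In particular, $M_1^{\rm EA}\le k-1$.*

**Theorem 4 (One use decides activation).** *For every channel with causal CSIT, $c_0^{\rm EA}=0$ if and only if $C_0^{\rm EA}=0$. More precisely, a zero-error $(2,n)$ scheme yields a zero-error $(2,1)$ scheme without increasing the dimension of $B$.*

The proofs are in Appendices A and B. Neither theorem assumes that the channel is deterministic.

**Corollary 1.** *Every binary-input channel with causal CSIT satisfies $C_0^{\rm EA}=C_0^{\rm C}\in\{0,1\}$. In particular, the graph channel of a non-bipartite graph has $C_0^{\rm EA}=0$.*

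*Proof.* If $C_0^{\rm C}=0$, Theorem 3 gives $M_1^{\rm EA}=1$, and Theorem 4 applies. Otherwise $c_0^{\rm C}\ge1$, while $C^{\rm EA}\le1$ by (8) and (9) below. ∎

This settles the question raised after Theorem 3 of [1]. The qutrits in Theorem 1 are also as small as possible, as we show at the end of Appendix B.

**Corollary 2.** *If $C_0^{\rm C}=0$, every zero-error scheme with at least two messages has $\dim B\ge3$.*

## 4 Proof of Theorem 1

We combine two channels that have no proper 2-coloring. The first has a quantum 2-coloring, and the second has sparse transversals.

### 4.1 A Kochen–Specker channel

By the Kochen–Specker theorem [21], there is a finite collection of orthogonal triples of rays in $\mathbb R^3$ for which no $\{0,1\}$-assignment to the rays puts exactly one 1 in every triple.

Let $\mathsf K$ have these rays and one extra symbol $o$ as outputs. Each triple $(r_1,r_2,r_3)$ contributes the states

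$$(r_1,r_2,r_3),\quad(r_1,r_2,o),\quad(r_1,r_3,o),\quad(r_2,r_3,o),$$

padded to length $k$ by repeating the last entry.

In a proper 2-coloring we could assume that $o$ has color 1. The last three states then allow at most one 1 in the triple, and the first requires at least one. So no proper 2-coloring exists.

Now label the two messages $0,1$. Let $P_{r,1}$ project onto the ray $r$, let $P_{o,1}=I$, and put $P_{v,0}=I-P_{v,1}$ for every output $v$. In each state the measurements commute, and both outcomes always occur among them. This is a quantum rainbow 2-coloring in dimension 3.

### 4.2 A channel with sparse transversals

Choose an integer $q\ge1$ such that

$$\lambda:=\frac{q+1}{qk+1}\le\frac1{k-\epsilon},$$

and put $r=qk$. The outputs are the increasing $(r+1)$-tuples from $[R]$, which we call *windows*. Each increasing tuple $(i_1,\dots,i_{r+k})$ defines a state by

$$s(x)=(i_x,\dots,i_{x+r}),\qquad x\in[k].$$

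For large $R$, Ramsey's theorem shows that there is no proper 2-coloring.

We obtain transversals from the mod-minimizer sampling rule [22]. Number the positions in a window $0,\dots,r$. For a linear order $\pi$ on $[R]$, let $T_\pi$ consist of the windows whose $\pi$-smallest entry has position divisible by $k$. Every window belongs to $T_\pi$ for exactly a fraction $\lambda$ of the orders.

Each $T_\pi$ is a transversal. Suppose it misses all $k$ windows of a state. Then none of these windows has its minimum at position $0$ or $r$. Two consecutive windows therefore both have their minimum in their overlap, so they have the same minimum. This entry occupies $k$ consecutive positions as the window moves. One of those positions is divisible by $k$, a contradiction.

Delete states until the channel is minimal among those with no proper 2-coloring, and call the result $\mathsf H$. Each $T_\pi$ remains a transversal. Fix a state $e$ of $\mathsf H$. Then $\mathsf H-e$ has a proper 2-coloring, and *every* such coloring is constant on $e$. Fix one, $\chi$, that is 0 on $e$.

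The entries of each state are distinct. Hence recoloring $e(1)$ with a third color gives a proper 3-coloring of $\mathsf H$. The complements of its color classes are three transversals with empty intersection.

### 4.3 Combining the channels

The outputs of the final channel are pairs $(v,y)$, where $v$ is an output of $\mathsf K$ and $y$ is an output of $\mathsf H$. It has two kinds of states:

- $\big((v,s(x))\big)_{x\in[k]}$, for each $v$ and each state $s\ne e$ of $\mathsf H$;
- $\big((t(x),e(x))\big)_{x\in[k]}$, for each state $t$ of $\mathsf K$.

In a proper 2-coloring, the states of the first kind force $(v,e(1)),\dots,(v,e(k))$ to share a color $c(v)$. The states of the second kind then make $c$ a proper 2-coloring of $\mathsf K$, which is impossible. Hence $C_0^{\rm C}=0$.

On the other hand,

$$P_{(v,y),w}=P_{v,\,w\oplus\chi(y)}$$

is a quantum rainbow 2-coloring in dimension 3. In a state of the first kind, both values of $\chi$ occur, so the product in Definition 1 contains two complementary projectors. In a state of the second kind, the measurements are those of a state of $\mathsf K$.

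Finally, the map $(v,y)\mapsto y$ sends states to states of $\mathsf H$. All the transversals of Section 4.2 therefore pull back to the final channel.

### 4.4 The coding scheme

The transmitter knows every output, because the channel is deterministic. Both parties can therefore maintain the same list of candidate messages. Before a use, they assign a transversal to each candidate by a fixed rule. The transmitter produces an output in the transversal of the true message. Candidates whose transversals miss that output are discarded.

For the first $n$ uses, assign the $R!$ transversals $T_\pi$ cyclically. A list of size $L$ shrinks to size at most

$$\lambda R!\,\lceil L/R!\rceil\le\lambda L+\lambda R!.$$

Starting from at most $\lambda^{-n}$ messages, this leaves at most $L^*=\lceil1+\lambda R!/(1-\lambda)\rceil$ candidates.

While at least three candidates remain, give three of them the transversals with empty intersection, and give the others the whole output alphabet. Each such use discards a candidate. After $L^*$ further uses, idling if necessary, at most two remain.

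One last use distinguishes these two by Lemma 1, consuming the qutrit pair. Thus $n_0=L^*+1$ suffices. ∎

## 5 Proof of Theorem 2

The bound $M_1^{\rm EA}\le k-1$ comes from Theorem 3. For $k=3$, the channel $\mathsf K$ attains it. Assume from now on that $k\ge4$, and put

$$M=k-1,\qquad t=\lceil k/2\rceil.$$

Then $2\le k-t\le t$.

### 5.1 The channel and its entanglement-assisted code

The integers $\ell$ and $m$ will be chosen later. Let $\mathcal P$ be the set of Hermitian Pauli operators on $m$ qubits, including both signs, and let $\Lambda=\mathbb F_2^\ell$. A commuting tuple $p=(p_1,\dots,p_\ell)\in\mathcal P^\ell$ defines a measurement

$$\Pi_p^a=\prod_{i=1}^\ell\frac{I+(-1)^{a_i}p_i}{2},\qquad a\in\Lambda.$$

For a string $z\in[M]^\Lambda$, let $\langle p,z\rangle$ be the $M$-outcome measurement with projectors $\sum_{a:z(a)=w}\Pi_p^a$. These measurements are the channel outputs. Equal measurements count as the same output.

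Let $b\in\Lambda\setminus\{0\}$, let $u\in\mathcal P$ commute with all entries of $p$, and put

$$p'=(p_1u^{b_1},\dots,p_\ell u^{b_\ell}). \tag{2}$$

The pairs $\{a,a+b\}$ partition $\Lambda$; we call them *blocks*. The measurements of $p$ and $p'$ commute, and their outcomes always lie in the same block.

The states are all tuples

$$\big(\langle p,z_1\rangle,\dots,\langle p,z_t\rangle,\langle p',z_{t+1}\rangle,\dots,\langle p',z_k\rangle\big), \tag{3}$$

over all such $p,b,u$, for which

$$\{z_1(a),\dots,z_t(a),z_{t+1}(a'),\dots,z_k(a')\}=[M]\quad\text{whenever }a+a'\in\{0,b\}. \tag{4}$$

By (4), assigning each output to itself is a quantum rainbow $M$-coloring. So $M_1^{\rm EA}\ge k-1$. It remains to choose $\ell,m$ so that no proper 2-coloring exists.

### 5.2 Three tools

**[Short lists]** For $c\in\Lambda$, write $p^c=((-1)^{c_i}p_i)_i$, so that $\Pi_{p^c}^a=\Pi_p^{a+c}$. The *sign orbit* of $p$ is the set of these $2^\ell$ tuples. An assignment of lists $J(p)\subseteq\Lambda$ to commuting tuples is *folded* if $J(p^c)=J(p)+c$.

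Consider the following experiment. Choose a uniformly random maximal commuting subset $U\subset\mathcal P$. It is a group isomorphic to $\mathbb F_2^{m+1}$ and contains $-I$. Then choose $p\in U^\ell$, $u\in U$ and $b\ne0$ uniformly and independently, and define $p'$ by (2).

**Lemma 2.** *For every $L\ge1$ and $\eta>0$, there are $\ell,m$, with $2^\ell>4L$, such that the following holds for every folded assignment of lists of size at most $L$. With probability greater than $1-\eta$, the lists $J(p)$ and $J(p')$ are disjoint and each block contains at most one point of their union.*

The proof is in Appendix C.

**[Distributions on a block]** Order the two points of each block, and put $\Omega=[M]^2$. The values of $z_1,\dots,z_k$ on one block form a *configuration* $(\omega_1,\dots,\omega_k)\in\Omega^k$, which we view as a $k\times2$ array. It is *valid* if it satisfies (4). A set of configurations is *connected* if any two members are joined by a path within the set that changes one row $\omega_j$ at a time.

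**Lemma 3.** *There are distributions $\nu_0$ and $\nu$ on valid configurations under which every row is uniform on $\Omega$. Under $\nu_0$, each column is a uniformly random surjection $[k]\to[M]$. The support of $\nu$ is connected.*

The proof is in Appendix D.

**[Functions with small influences]** For a function $g$ on a product of uniform probability spaces, write $g=\sum_Rg_R$ for its orthogonal (Efron–Stein) decomposition, indexed by sets $R$ of coordinates. We use the following result of Mossel [16, Theorem 1.14, combined with the smoothing Lemma 6.2]. Connected support ensures that the maximal correlations appearing there are less than 1.

**Fact 1.** *Let $\nu$ be a distribution on $\Omega^k$ with uniform marginals and connected support. There are $\gamma\in(0,1)$ and $\tau>0$, depending only on $\nu$, with the following property. If $g_1,\dots,g_k:\Omega^n\to[0,1]$ have means at least $1/4$ and*

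$$\sum_{R\ni i}\gamma^{2|R|}\|(g_j)_R\|_2^2\le\tau\qquad\text{for all }i,j,$$

*then $\mathbb E_{\nu^{\otimes n}}\prod_jg_j>0$.*

### 5.3 Proof that $C_0^{\rm C}=0$

Take $\gamma,\tau$ from Fact 1 for the distribution $\nu$ of Lemma 3. Choose $\epsilon>0$ such that

$$16\epsilon+\frac{2\epsilon}{(1-\gamma)\tau}<\frac{4^{-k-1}}k. \tag{5}$$

Put $D=\lceil2/\epsilon\rceil$, $L_0=1$ and $L_{i+1}=4L_i+M^{4L_i}$. Take $\ell,m$ from Lemma 2 with $L=L_D$ and $\eta=1/(2D)$.

Fix any $\{0,1\}$-coloring of the outputs, and let $f_p(z)$ be the color of $\langle p,z\rangle$. We will find a monochromatic state.

**[Step 1: a list for each tuple]** We use an energy increment argument in the style of [23]. For $f=f_p$ and $J\subseteq\Lambda$, define

$$E_0(J)=\sum_{R\subseteq J}\|f_R\|_2^2,\qquad E_1(J)=\sum_{R\subseteq\Lambda}\gamma^{|R\setminus J|}\|f_R\|_2^2.$$

Both lie in $[0,1]$ and are nondecreasing in $J$. Let $e_i$ be the maximum of $E_0+E_1$ over sets of size at most $L_i$. Some $i<D$ satisfies $e_{i+1}-e_i\le\epsilon$. Call this $i$ the *level* of $p$, and let $J=J(p)$ attain $e_i$.

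Let $K\supseteq J$ have size at most $4L_i$. For $\zeta\in[M]^K$, let $f^\zeta$ be the restriction of $f$ obtained by fixing $z|_K=\zeta$. For $a\notin K$, put

$$I_a(f^\zeta)=\sum_{R\ni a}\gamma^{|R|}\|(f^\zeta)_R\|_2^2.$$

Form $K'$ by adding to $K$ one maximizer of $I_a(f^\zeta)$ for each $\zeta$. Then $|K'|\le L_{i+1}$. For uniform $\zeta$, orthogonality gives

$$\begin{aligned}
\epsilon&\ge E_0(K)-E_0(J)=\mathbb E_\zeta\big(\mathbb Ef^\zeta-\mathbb E[f\mid z|_J=\zeta|_J]\big)^2,\\
\epsilon&\ge E_1(K')-E_1(K)=\mathbb E_\zeta\sum_{R\subseteq\Lambda\setminus K}\big(\gamma^{|R\setminus K'|}-\gamma^{|R|}\big)\|(f^\zeta)_R\|_2^2\\
&\ge(1-\gamma)\,\mathbb E_\zeta\max_{a\notin K}I_a(f^\zeta).
\end{aligned}$$

Call $\zeta$ *good* if

$$\big|\mathbb Ef^\zeta-\mathbb E[f\mid z|_J=\zeta|_J]\big|\le\tfrac14\qquad\text{and}\qquad\max_{a\notin K}I_a(f^\zeta)\le\tfrac\tau2. \tag{6}$$

By Markov's inequality and (5), a uniform $\zeta$ fails to be good with probability less than $4^{-k-1}/k$. This holds for every such $K$.

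**[Step 2: a color for each tuple]** For $\xi\in[M]^J$, let $\operatorname{maj}_p(\xi)$ be a color that has probability at least $1/2$ given $z|_J=\xi$.

Draw strings $\xi_1,\dots,\xi_k\in[M]^J$ whose columns $(\xi_j(a))_{j\in[k]}$, $a\in J$, are independent uniform surjections $[k]\to[M]$. At least $t$ of the strings have the same majority color. There are at most $2^{k+1}$ choices of a color and a $t$-subset, and the strings are exchangeable. So there is a color $\kappa(p)$ such that

$$\Pr\big(\operatorname{maj}_p(\xi_j)=\kappa(p)\text{ for all }j\in T\big)\ge2^{-k-1}\qquad\text{whenever }|T|\le t. \tag{7}$$

Since $f_{p^c}(z)=f_p(z(\cdot+c))$, we can make the choices in Steps 1 and 2 for one tuple in each sign orbit and translate them to the others. The lists are then folded.

**[Step 3: a matching pair]** In the experiment of Lemma 2, condition on $U$, on $b$, and on the coset $\{(p_iv^{b_i})_i:v\in U\}$. Then $p$ and $p'$ are independent and identically distributed. There are at most $2D$ pairs (level, color), so $p$ and $p'$ have the same pair with probability at least $1/(2D)$.

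We can therefore fix $p,p',b$ that satisfy the conclusion of Lemma 2 and have a common level $i$ and a common color $\kappa$.

**[Step 4: a monochromatic state]** Let $K$ be the union of the blocks that meet $J(p)\cup J(p')$. Then $|K|\le4L_i$. Choose $z_1,\dots,z_k$ on $K$ by sampling its blocks independently from $\nu_0$.

The points of the two lists lie in distinct blocks, so their columns are independent uniform surjections. By (7), with probability at least $4^{-k-1}$,

$$\operatorname{maj}_p(z_j|_{J(p)})=\kappa\ \text{ for all }j\le t,\qquad \operatorname{maj}_{p'}(z_j|_{J(p')})=\kappa\ \text{ for all }j>t.$$

Each $z_j|_K$ is uniform. Hence the probability that some $z_j|_K$ is not good, for $f_p$ if $j\le t$ or for $f_{p'}$ if $j>t$, is less than $4^{-k-1}$. Fix a choice on $K$ for which all majority colors are $\kappa$ and all restrictions are good.

Let $g_j$ indicate that the $j$-th output in (3) has color $\kappa$, as a function of $z_j$ on the remaining blocks. By (6), its mean is at least $1/4$.

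A set $R\subseteq\Lambda$ meets at least $|R|/2$ blocks. So, for the block $\{a,a+b\}$, the sum in Fact 1 is at most $I_a(g_j)+I_{a+b}(g_j)\le\tau$.

Fact 1 now supplies valid configurations on the remaining blocks for which every $g_j$ equals 1. The resulting tuple (3) is a monochromatic state. By Lemma 1, $C_0^{\rm C}=0$. ∎

## 6 Conclusion

With causal CSIT, the extent of activation changes abruptly between two and three inputs. Binary-input channels gain no zero-error capacity from entanglement. With $k\ge3$ inputs, the gain can approach $\log k$ using one qutrit pair per block, and a single use can carry $k-1$ messages.

Our constructions rely on Ramsey's theorem and a regularity argument. We do not know how small their state and output alphabets can be made. We also leave open whether activation is possible when the classical transmitter has non-causal CSIT.

## Appendix A: Proof of Theorem 3

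For any entanglement-assisted scheme, (1) gives $I(W;B)=0$. Put $Z_i=(W,Y^{i-1},B)$. The chain rule gives

$$I(W;Y^nB)=\sum_iI(W;Y_i\mid Y^{i-1}B)\le\sum_iI(Y_i;Z_i). \tag{8}$$

By (1) and the independence of the states, the joint state of $(S_i,X_i,Y_i,Z_i)$ has the form

$$\sum_{s,x,y}\mathsf P_S(s)\,p(x|s)\,\mathsf N(y|x,s)\,|s,x,y\rangle\langle s,x,y|\otimes\rho_{s,x},$$

where $\rho:=\sum_xp(x|s)\rho_{s,x}$ does not depend on $s$. Every state of this form satisfies

$$I(Y;Z)+I(SX;Z\mid Y)=I(SX;Z)=I(X;Z\mid S)\le H(X\mid S)\le\log k. \tag{9}$$

By Fano's inequality and data processing, $C^{\rm EA}\le\log k$.

Suppose equality holds. We show that $C_0^{\rm C}>0$. By (8), there is a sequence of states of the above form, possibly of growing dimension, with $I(Y;Z)\to\log k$. Along this sequence, (9) has three consequences.

1. For all $s,x$, we have $p(x|s)\to1/k$.
2. For confusable pairs, $\|\rho_{s,x}-\rho_{s',x'}\|_1\to0$. Indeed, if $\rho_y$ is the state of $Z$ given $Y=y$, then
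$$I(SX;Z\mid Y)=\sum_{s,x,y}\mathsf P_S(s)p(x|s)\mathsf N(y|x,s)\,D(\rho_{s,x}\|\rho_y)\to0,$$
and Pinsker's inequality applies.
3. For each $s$, we have $\liminf\max_x\|\rho_{s,x}-\rho\|_1>0$. Otherwise, along a subsequence, the state of $XZ$ given $S=s$ would approach the product of its marginals. The Alicki–Fannes inequality [24] makes $H(X\mid Z)$ uniformly continuous in trace distance, independently of $\dim Z$. It would give $I(X;Z\mid S=s)\to0$, whereas (9) forces the limit $\log k$.

Let $\mathcal F$ be the real vector space of functions $f(s,x)$ that agree on confusable pairs and satisfy $\sum_xf(s,x)=0$ for every $s$.

Fix $s_0$. By item 3, along a subsequence there are an input $x_0$ and Hermitian operators $O$ of norm at most 1 for which $\operatorname{Tr}[O(\rho_{s_0,x_0}-\rho)]$ stays bounded away from 0. Along a further subsequence, all the limits

$$f(s,x)=\lim\operatorname{Tr}[O(\rho_{s,x}-\rho)]$$

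exist. Items 1 and 2 give $f\in\mathcal F$, and $f(s_0,\cdot)\ne0$.

A real vector space is not a finite union of proper subspaces. So some $f\in\mathcal F$ has $f(s,\cdot)\ne0$ for *every* $s$, and it then takes both signs in every state. Send an input with $f>0$ for the first message and one with $f<0$ for the second. These choices are never confusable, so $C_0^{\rm C}>0$. ∎

## Appendix B: Proofs of Theorem 4 and Corollary 2

Fix a zero-error $(2,n)$ scheme. Call two histories $(s^i,x^i)$ and $(s'^i,x'^i)$ *unresolved* if they are confusable in each coordinate and

$$\sigma_{x^i|1,s^i}\,\sigma_{x'^i|2,s'^i}\ne0.$$

The empty histories are unresolved. Histories of length $n$ cannot be: they could produce the same output sequence, on which the receiver would have to distinguish non-orthogonal states perfectly.

Take an unresolved pair of maximum length, and let $\alpha,\beta$ be its two operators. By (1) and maximality, its one-step extensions give positive semidefinite operators such that

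$$\sum_x\alpha_{x|s}=\alpha,\qquad\sum_x\beta_{x|s}=\beta,\qquad\alpha_{x|s}\beta_{x'|s'}=0\ \text{ for confusable pairs}. \tag{10}$$

We now modify these operators so that the two sums coincide.

Since $\alpha\beta\ne0$, the matrix $\Gamma=\alpha^{1/2}\beta^{1/2}$ is nonzero. Write its polar decomposition as $\Gamma=VG$, where $G=(\Gamma^\dagger\Gamma)^{1/2}$ and $V$ is a partial isometry from the support of $G$ onto the range of $\Gamma$. With inverses taken on supports, set

$$E_{x|s}=\alpha^{-1/2}\alpha_{x|s}\alpha^{-1/2},\qquad F_{x|s}=\beta^{-1/2}\beta_{x|s}\beta^{-1/2},$$

$$\tilde\alpha_{x|s}=G^{1/2}V^\dagger E_{x|s}VG^{1/2},\qquad\tilde\beta_{x|s}=G^{1/2}F_{x|s}G^{1/2}.$$

The range of $V$ lies in the support of $\alpha$, and the support of $G$ lies in that of $\beta$. Hence

$$\sum_x\tilde\alpha_{x|s}=\sum_x\tilde\beta_{x|s}=G.$$

For confusable pairs, (10) gives $E_{x|s}\Gamma F_{x'|s'}=0$, and so

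$$\tilde\alpha_{x|s}\tilde\beta_{x'|s'}=G^{1/2}V^\dagger E_{x|s}\Gamma F_{x'|s'}G^{1/2}=0.$$

Divide these operators by $\operatorname{Tr}G$, and let the parties share a purification of the normalized $G$. The transmitter can realize any decomposition of $G$ into positive operators by a measurement [25]. In state $s$, it realizes $\{\tilde\alpha_{x|s}\}_x$ for message 1 or $\{\tilde\beta_{x|s}\}_x$ for message 2, and sends the outcome.

On output $y$, the receiver projects onto the span of the supports of all $\tilde\alpha_{x|s}$ with $\mathsf N(y|x,s)>0$. This test accepts with certainty under message 1 and never under message 2. Theorem 4 follows. ∎

For Corollary 2 we use a hemisphere argument, as in [7]. Suppose the operators above act on $\mathbb C^2$. Order $\mathbb R^3$ lexicographically, reversing the order if necessary so that the Bloch vector of $G$ is nonnegative.

Unnormalized Bloch vectors add. So, for every $s$, some nonzero $\tilde\alpha_{x|s}$ and some nonzero $\tilde\beta_{x'|s}$ have nonnegative Bloch vectors. Use these inputs for messages 1 and 2, respectively.

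Two nonzero positive qubit operators with product zero have nonzero Bloch vectors pointing in opposite directions, and these cannot both be nonnegative. The chosen inputs are therefore never confusable, and $C_0^{\rm C}>0$. ∎

## Appendix C: Proof of Lemma 2

We first show that no assignment of signs to Pauli operators is even weakly multiplicative. We then apply an expansion theorem.

### C.1 A bound for Pauli operators

**Lemma 4.** *Let $\psi:\mathcal P\to[-1,1]$ satisfy $\psi(-v)=-\psi(v)$. For independent uniform $v_1,v_2,v_3\in\mathcal P$,*

$$\Big|\mathbb E\big[\mathbb I[v_1,v_2,v_3\text{ commute}]\,\psi(v_1)\psi(v_2)\psi(v_3)\psi(v_1v_2v_3)\big]\Big|\le2^{-m}.$$

*Proof.* For $x=(x',x'')\in\mathbb F_2^{2m}$, let $W_x=X^{x'}Z^{x''}$, where $X,Z$ are the Pauli matrices. Then

$$W_xW_y=(-1)^{\beta(x,y)}W_{x+y},\qquad\beta(x,y)=x''\cdot y'.$$

The operators commute exactly when the nondegenerate form $[x,y]=\beta(x,y)+\beta(y,x)$ vanishes.

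Choose $\lambda_x\in\{1,\mathrm i\}$ so that $\lambda_xW_x$ is Hermitian, and put $G(x)=\lambda_x\psi(\lambda_xW_x)$. Since $\psi$ is odd, the signs of the $v_i$ cancel. Expanding the indicator, the expectation becomes the average over $\varepsilon\in\mathbb F_2^3$ of

$$\mathbb E_{x,y,z}\,G(x)G(y)G(z)\overline{G(x+y+z)}\,(-1)^{\beta(x,y)+\beta(x,z)+\beta(y,z)+\varepsilon_1[x,y]+\varepsilon_2[x,z]+\varepsilon_3[y,z]}.$$

Fix $\varepsilon$ and condition on one of $x+y$, $x+z$ or $y+z$. Two independent uniform vectors $\xi,\xi'$ remain: $(x,z)$ in the first case and $(x,y)$ in the other two. The integrand takes the form

$$A(\xi)B(\xi')(-1)^{c[\xi,\xi']},\qquad|A|,|B|\le1,$$

where, in the three cases,

$$c=\varepsilon_2+\varepsilon_3,\qquad c=1+\varepsilon_1+\varepsilon_3,\qquad c=\varepsilon_1+\varepsilon_2.$$

These values sum to 1 in $\mathbb F_2$, so one of them equals 1. Use that conditioning. The matrix $(-1)^{[\xi,\xi']}$ is a Hadamard matrix of order $4^m$, so each conditional expectation has modulus at most $2^{-m}$. ∎

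### C.2 Expansion

Let $V,U$ be vector spaces over $\mathbb F_2$. An *$r$-restriction with base $Q$* is a translate of

$$\{A\in\operatorname{Hom}(V,U):A|_Q=0,\ \operatorname{im}A\subseteq U_1\},$$

where $Q\le V$, $U_1\le U$ and $\dim Q+\operatorname{codim}U_1\le r$. We use the expansion theorem of Khot, Minzer and Safra [13] in the form given in [14, Theorem 1.6].

**Fact 2.** *For every $\theta>0$, there are $r\in\mathbb N$ and $\delta>0$ with the following property. If $F\subseteq\operatorname{Hom}(V,U)$ has density at most $\delta$ in every $r$-restriction, then, for a uniform map $A$ and an independent uniform rank-one map $B$,*

$$\Pr(A\in F,\ A+B\in F)\le\theta\Pr(A\in F).$$

Apply this with $\theta=\eta/(8L)$. Fix $\ell>r$ so large that

$$2^\ell>4L,\qquad L2^{r-\ell}\le\frac\delta2,\qquad\frac{2L^2}{2^\ell-1}<\frac\eta4.$$

Below, $o(1)$ refers to $m\to\infty$ and is uniform over list assignments.

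The vector $b$ is independent of $p$, and it is also independent of $p'$. So the probability that some block contains two points of the same list is less than $\eta/4$.

Let $F=\{p:0\in J(p)\}$. Folding gives $a\in J(p)$ if and only if $p^a\in F$. Thus $F$ contains at most $L$ tuples from each sign orbit.

For $a\in\Lambda$ and $c\in\{0,1\}$, the pair $(p^a,(p')^{a+cb})$ has the same distribution as $(p,p')$. Therefore

$$\Pr(\text{some block meets both lists})\le2^{\ell+1}\Pr(p\in F,\ p'\in F). \tag{11}$$

Given $U$, identify $p\in U^\ell$ with the linear map $\mathbb F_2^\ell\to U$ that sends the standard basis to $p$. For a subspace $Q$ of dimension at most $r$, call $p$ *$Q$-bad* if $F$ has density greater than $\delta$ in some $r$-restriction with base $Q$ whose members agree with $p$ on $Q$. Section C.3 shows that

$$\Pr_{U,p}(p\text{ is }Q\text{-bad})=o(1)\qquad\text{for every such }Q. \tag{12}$$

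Remove from $F\cap U^\ell$ every tuple that is $Q$-bad for some $Q$. This empties every restriction in which $F$ had density greater than $\delta$, so Fact 2 applies to what remains.

The number of subspaces $Q$ does not depend on $m$. Also, conditional on $u\ne I$, an event of probability $1-o(1)$, operation (2) adds a uniform rank-one map. Hence

$$\Pr(p\in F,\ p'\in F)\le\theta L2^{-\ell}+o(1).$$

The probability in (11) is thus at most $\eta/4+o(1)$. Taking $m$ large proves Lemma 2, given (12).

### C.3 Proof of (12)

A change of basis in $\mathbb F_2^\ell$ preserves both the distribution of $p$ and the partition into sign orbits. We may therefore assume that $Q$ is spanned by the first $j\le r$ basis vectors.

Fix $U$ and the first $j$ entries of $p$. Let $\phi:U^{\ell-j}\to\{0,1\}$ be the indicator of $F$ as a function of the other entries. Let $\bar\phi$ be its average over sign changes of those entries. Then

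$$\bar\phi\le L2^{j-\ell}\le\delta/2.$$

If $p$ is $Q$-bad, then $\phi-\bar\phi$ has mean greater than $\delta/2$ on an affine subspace of codimension at most $r\ell$. That mean is a signed sum of at most $2^{r\ell}$ Fourier coefficients.

The coefficient of $\phi-\bar\phi$ at a character $\chi=\bigotimes_i\chi_i$ equals $\hat\phi(\chi)$ if some $\chi_i(-I)=-1$, and it is zero otherwise. So, for some $i>j$,

$$\mu_i:=\max_{\chi:\ \chi_i(-I)=-1}|\hat\phi(\chi)|\ge\delta2^{-r\ell-1}.$$

By Markov's inequality, it suffices to prove $\mathbb E\mu_i^4=o(1)$ for each $i$.

Let $p_{-i}$ denote all entries of $p$ other than the $i$-th. For $v\in\mathcal P$, define

$$\psi(v)=\tfrac12\big(\mathbb I[(p_{-i},v)\in F]-\mathbb I[(p_{-i},-v)\in F]\big),$$

where $\pm v$ is inserted in position $i$. This is an odd function on all of $\mathcal P$. It depends on $p_{-i}$ but *not on $U$*.

When $\chi_i(-I)=-1$, the coefficient $\hat\phi(\chi)$ is a signed average of the coefficients $\widehat{\psi|_U}(\chi_i)$. Jensen's inequality gives

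$$\mathbb E\mu_i^4\le\mathbb E\sum_{\chi_i}\widehat{\psi|_U}(\chi_i)^4=\mathbb E\,\psi(v_1)\psi(v_2)\psi(v_3)\psi(v_1v_2v_3),$$

where, given $U$, the $\ell+2$ operators $p_{-i},v_1,v_2,v_3$ are independent and uniform in $U$.

Averaged over $U$, their distribution is within $o(1)$ in total variation of the uniform distribution on commuting $(\ell+2)$-tuples. Indeed, under both distributions the operators are linearly independent modulo sign with probability $1-o(1)$. Conditional on this event, both distributions are uniform, because the Clifford group acts transitively on such commuting tuples.

A uniform tuple in $\mathcal P^{\ell+2}$ commutes with probability at least $2^{-(\ell+2)^2}$. Applying Lemma 4 for each fixed $p_{-i}$ therefore gives

$$\mathbb E\mu_i^4\le2^{(\ell+2)^2}2^{-m}+o(1)=o(1).$$

Here we used that $\psi(v)=0$ unless $(p_{-i},v)$ is a commuting tuple. This proves (12). ∎

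## Appendix D: Proof of Lemma 3

Call the first $t$ rows of a configuration its *upper part* and the other $t'=k-t$ rows its *lower part*. Recall that $t,t'\ge2$ and $t+t'=M+1$.

**[Connectivity]** If $T\subseteq[M]$ and $|T|<n$, the words in $[M]^n$ that contain every letter of $T$ are connected under single-letter changes. To see this, designate one position for each letter of $T$. At least one position is spare, and spare positions can be changed freely. Copying a designated letter into a spare position frees its old position. Such moves reach every placement of $T$.

Let $A$ be the set of letters that occur in both columns of the upper part, and define $A'$ likewise for the lower part. A configuration is valid exactly when $A\cup A'=[M]$. Since $t+t'=M+1$, a valid configuration has $|A|=t$ or $|A'|=t'$. The two cases are symmetric, so assume the latter.

Each upper column then only needs to contain the $t-1$ letters outside $A'$. By the observation above, we can change both upper columns into the same word with $t$ distinct letters, preserving validity. Now each lower column only needs $t'-1$ specified letters, so these columns can also be made equal.

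The two full columns are now the same surjection. All configurations of this kind are connected, by the observation with $n=k$ and $T=[M]$. So the set of valid configurations is connected.

**[Marginals]** Define a distribution $\nu_{\theta,\theta'}$ as follows. The first column is a uniform surjection. To obtain the second, cyclically shift its upper part by one position with probability $\theta$, and independently shift its lower part with probability $\theta'$. The configuration is valid, and both columns are uniform surjections.

A surjection $[k]\to[k-1]$ has exactly one colliding pair. So the two entries of an upper row agree with probability

$$1-\theta+\theta\Big/\binom k2,$$

and the same formula with $\theta'$ holds for a lower row. Since $1/\binom k2<1/M<1$, some $\theta_0\in(0,1)$ makes this probability equal to $1/M$.

A distribution on $[M]^2$ that is invariant under permutations of the letters and has diagonal mass $1/M$ is uniform. Hence $\nu_0=\nu_{\theta_0,\theta_0}$ has the required properties.

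To obtain $\nu$, mix $\nu_{\theta,\theta'}$ with a small positive weight of the uniform distribution on all valid configurations. The latter is invariant under permutations of the letters and of the rows within each part. Since $\theta_0$ lies strictly between 0 and 1, we can adjust $\theta,\theta'$ so that every row again has diagonal mass $1/M$. The mixture has uniform rows, and its support is the connected set of all valid configurations. ∎
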